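\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bU}{{\boldsymbol U}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Identifying Effects for Stayers with Harmonic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which derivative effects can be learned from the joint distribution of the outcomes in a nonseparable panel, for ``stayers'' whose regressors do not change. With exchangeable disturbances we give a complete answer. An effect is identified if and only if it can be written with differential operators that are harmonic for the permutations of the periods. It is then a derivative of an ordinary regression in which the periods have been shuffled. With $T$ periods these operators form a space of dimension $T!$ for one regressor and $(T+1)^{T-1}$ for two. It follows that the $k$th moment of individual marginal effects is identified exactly when $T\ge 2k$, and that with two periods the median is the only quantile of the outcome difference at which the marginal effect is identified. If the disturbances are only stationary, the corresponding moment is still identified, but the number of periods required grows like $k^2$, up to a logarithmic factor.
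\end{abstract}

\section{Identification from Joint Distributions}

Panel data reveal the effect of a regressor by comparing periods in which the regressor differs and the unobservables are alike. In nonseparable models with continuous regressors this comparison is local. Hoderlein and White (2012) used it to identify the average derivative for stayers. Chernozhukov, Fern\'andez-Val, Hoderlein, Holzmann and Newey (2015), henceforth CFHHN, identified quantile derivatives for the same group. Chernozhukov, Fern\'andez-Val and Newey (2019) showed that average derivatives for movers are not identified.

These results use the distribution of the outcome one period at a time. CFHHN also asked what can be learned from quantiles of differences, which depend on the joint distribution. They obtained an answer by restricting the dependence between the individual effect and the regressors. In this paper we leave that dependence free, and instead apply time homogeneity to the joint distribution of the disturbances. We ask a general form of their question: among all derivatives, of any order, of any feature of the stayers' joint outcome distribution, which are free of heterogeneity bias?

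For exchangeable disturbances the answer is a classical algebraic object. The operator $\partial_{x_2}-\partial_{x_1}$ behind the two period results is the simplest \emph{harmonic polynomial} of the symmetric group. We show that every harmonic polynomial gives an identified effect, and that there are no others. The negative half holds even with a scalar individual effect and i.i.d.\ normal shocks. One consequence is that each derivative costs one additional period: all effects of order $j$ on $k$ outcomes are identified exactly when $T\ge j+k$.

Exchangeability excludes most forms of serial correlation, so we also consider stationary disturbances. There $jk+1$ periods suffice. We show that the passage from a sum to a product is unavoidable. The joint moment of $k$ consecutive marginal effects is identified with $k^2+1$ periods and, for large $k$, is not identified with $k^2/(56\log k)$.

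Earlier results on the distribution of marginal effects in short panels rely on linearity or on additive shocks. Arellano and Bonhomme (2012) and Botosaru and Powell (2026a) treat linear random coefficients. Evdokimov (2010) and Morozov (2023) allow a nonparametric function of the regressor and the individual effect, plus an additive shock that can be removed by deconvolution. In these models a fixed, small number of periods identifies all moments. Our results give the cost of dropping additivity. Botosaru and Powell (2026b) describe the unidentified moments of linear random coefficients by polynomials that vanish on the support of the regressors. Our counterexamples also come from vanishing polynomials, though on a different set.

We borrow several ideas. The symmetry of differences under exchangeability is central in Honor\'e (1992). Altonji and Matzkin (2005) assume that the distribution of the unobservables is a symmetric function of the regressors; here shuffling produces that symmetry. The algebraic fact behind our characterization is due to Derksen (1999): if a polynomial in $(\bz,\bx)$ vanishes whenever $\bz$ is in the orbit of $\bx$, then its value at $\bx=0$ lies in the ideal generated by the invariants of positive degree, and every element of that ideal arises in this way. We prove the versions we need.

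Section 2 gives the model. Section 3 characterizes the identified effects. Sections 4 and 5 apply the result to moments of marginal effects and to quantiles of differences. Section 6 allows for serial dependence, and Section 7 discusses time effects and estimation. Proofs are in the Appendix.

\section{The Model and Local Effects}

We observe $\bY=(Y_1,\dots,Y_T)$ and $\bX=(X_1,\dots,X_T)$, where $Y_t\in\R$, $X_t\in\R^d$ and $T\ge2$. For a permutation $\pi$ of the periods write $\pi\bx=(x_{\pi(1)},\dots,x_{\pi(T)})$. A function is \emph{symmetric} if it is unchanged by every $\pi$.

\begin{ass}\label{a:model}
$Y_t=\phi(X_t,U_t)$ for $t=1,\dots,T$.
\end{ass}

The dimension of $U_t$ is not restricted. Typically $U_t=(A,V_t)$, with an individual effect $A$ and a shock $V_t$. Let $\bU=(U_1,\dots,U_T)$.

\begin{ass}\label{a:exch}
$\pi\bU\mid\bX=\bx\ \overset{d}{=}\ \bU\mid\bX=\bx$ for all $\pi$ and $\bx$.
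\end{ass}

This strengthens the time homogeneity condition of CFHHN, which concerns each $U_t$ separately. It holds if the $V_t$ are i.i.d.\ given $(A,\bX)$. For $T=2$ it holds for any stationary Gaussian shock sequence independent of $(A,\bX)$. It places no restriction on the dependence between $A$ and $\bX$.

We study the stayers at a given regressor value, which we normalize to zero. The outcomes under a counterfactual regressor path $\bz$ are
\[
\bY(\bz)=\big(\phi(z_1,U_1),\dots,\phi(z_T,U_T)\big).
\]
Let $\Psi$ be the Borel functions on $\R^T$ with at most polynomial growth. For $\psi\in\Psi$ the conditional average structural function is
\[
m_\psi(\bz\mid\bx)=E[\psi(\bY(\bz))\mid\bX=\bx].
\]
Derivatives in $\bz$ are ceteris paribus effects. Derivatives in $\bx$ are heterogeneity bias.

\begin{ass}\label{a:reg}
$\bX$ has a density $f$ that is positive and smooth near $0$. For $(\bz,\bx)$ near the origin, $\bY(\bz)$ has a density given $\bX=\bx$. For each $\psi\in\Psi$, $m_\psi$ is smooth near the origin.
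\end{ass}

Smooth means infinitely differentiable. This strong condition sharpens our negative results. Each identification formula uses only finitely many derivatives, for the functions $\psi$ that appear in it.

A \emph{local effect} is a finite sum
\begin{equation}\label{e:effect}
\theta=\sum_l p_l(\partial_\bz)\,m_{\psi_l}(0\mid0),
\end{equation}
where the $p_l$ are polynomials and $\psi_l\in\Psi$. A \emph{structure} consists of $\phi$, the distribution of $\bX$, and a conditional distribution of $\bU$ for each $\bx$. An effect is \emph{identified} if it has the same value in any two structures that satisfy the maintained assumptions and give the same distribution of $(\bY,\bX)$.

A leading example takes $\psi=y_1\cdots y_k$ with $k\le T$:
\begin{equation}\label{e:gamma}
\gamma_k=\partial_{z_1}\cdots\partial_{z_k}m_\psi(0\mid0)
=E\Big[\prod_{t=1}^k\partial_x\phi(0,U_t)\,\Big|\,\bX=0\Big].
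\end{equation}
Here and below, $z_t$ and $x_t$ stand for their first coordinates when used as scalars. The second equality is an interpretation, valid when one can differentiate under the expectation. Suppose that, given $A$, the $V_t$ are i.i.d.\ and independent of $\bX$. Let $\mu(z,A)=E[\phi(z,A,V_t)\mid A]$ be an individual's mean response. Then $\gamma_k=E[\mu'(0,A)^k\mid\bX=0]$ is the $k$th moment of the individual marginal effect among stayers.

\section{Harmonic Effects}

We first explain where identification comes from. Draw a uniformly distributed permutation $\Pi$, independently of everything else, and form the shuffled panel $(\tilde\bY,\tilde\bX)=(\Pi\bY,\Pi\bX)$. Let
\[
\tilde M_\psi(\bx)=E[\psi(\tilde\bY)\mid\tilde\bX=\bx].
\]
Exchangeability gives $E[\psi(\pi\bY)\mid\bX=\bx]=m_\psi(\pi\bx\mid\bx)$. By Bayes' rule,
\begin{equation}\label{e:shuffle}
\tilde M_\psi(\bx)=\tilde m_\psi(\bx\mid\bx),\qquad
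\tilde m_\psi(\bz\mid\bx)=\frac{\sum_\pi f(\pi\bx)\,m_\psi(\bz\mid\pi\bx)}{\sum_\pi f(\pi\bx)}.
\end{equation}
The function $\tilde m_\psi$ is symmetric in $\bx$, and $\tilde m_\psi(\bz\mid0)=m_\psi(\bz\mid0)$. Thus every bias term in the Taylor expansion of $\tilde M_\psi$ has a symmetric factor that vanishes at zero. An operator that annihilates all such terms gives an unbiased derivative.

To describe these operators, let $P_\alpha(\bz)=\sum_{t=1}^Tz_t^\alpha$ for multi-indices $\alpha\in\mathbb N^d\setminus\{0\}$. These power sums generate the algebra of symmetric polynomials (Weyl, 1939). The ideal $J$ that they generate therefore contains every symmetric polynomial that vanishes at zero. A polynomial $p$ is \emph{harmonic} if
\[
P_\alpha(\partial_\bz)\,p=0\quad\text{for all }\alpha\ne0.
\]
Let $\cH_T$ be the space of harmonic polynomials. Under the inner product $\langle p,q\rangle=p(\partial)q(0)$, multiplication by $P_\alpha$ is adjoint to $P_\alpha(\partial)$. Hence $\cH_T$ and $J$ are orthogonal complements, degree by degree.

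For quantile effects let $H(s,\bz\mid\bx)$ be the distribution function of $\psi(\bY(\bz))$ given $\bX=\bx$, and let $q_\tau(\bz\mid\bx)$ be its $\tau$-quantile. Let $\tilde Q_\tau(\bx)$ be the $\tau$-quantile of $\psi(\tilde\bY)$ given $\tilde\bX=\bx$.

\begin{theorem}\label{t:id}
If Assumptions \ref{a:model}--\ref{a:reg} hold and $p$ is harmonic, then
\[
p(\partial_\bz)\,m_\psi(0\mid0)=p(\partial_\bx)\,\tilde M_\psi(0).
\]
If also $H$ is smooth with $\partial_sH>0$ near $(q_\tau(0\mid0),0,0)$, then
\[
p(\partial_\bz)\,q_\tau(0\mid0)=p(\partial_\bx)\,\tilde Q_\tau(0).
\]
\end{theorem}

With $p=z_2-z_1$ and $\psi=y_2$ this gives the mean and quantile effects of CFHHN.

The converse needs care, because one effect has many representations (\ref{e:effect}). For instance, $\partial_{z_1}$ and $\partial_{z_1}-\partial_{z_2}$ agree on $m_\psi$ if $\psi$ omits $y_2$. We remove this ambiguity with a Hoeffding decomposition. Let $\varphi$ be the standard normal density, and let $E_t$ integrate $y_t$ against $\varphi$. Define
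\begin{align*}
\Theta(\bz,\by)&=\frac1{T!}\sum_\pi\sum_lp_l(\pi\bz)\,\psi_l(\pi\by),\\
\Theta_k(z_1,\dots,z_k,y_1,\dots,y_k)&=\binom Tk\prod_{t\le k}(I-E_t)\prod_{t>k}E_t\ \Theta(z_1,\dots,z_k,0,\dots,0,\by).
\end{align*}
Also let $\cH_{T,k}=\{p(z_1,\dots,z_k,0,\dots,0):p\in\cH_T\}$.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:model}--\ref{a:reg}, the following are equivalent for a local effect $\theta$.
\begin{enumerate}
\item[(a)] $\theta$ is identified.
\item[(b)] $\theta$ has a representation (\ref{e:effect}), valid in every structure, in which all the $p_l$ are harmonic.
\item[(c)] For each $k=1,\dots,T$, $\Theta_k(\cdot,\by)\in\cH_{T,k}$ for almost every $\by\in\R^k$.
\end{enumerate}
If these conditions fail, $\theta$ is not identified even among structures in which $U_t=(A,V_t)$, $A$ is scalar, the $V_t$ are i.i.d.\ standard normal and independent of $(A,\bX)$, $\phi$ is smooth and strictly increasing in $V_t$, and the density of $A$ given $\bX=\bx$ is symmetric in $\bx$.
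\end{theorem}

Condition (c) can be checked by linear algebra. The last sentence shows that monotonicity, independent shocks and the symmetry condition of Altonji and Matzkin (2005) add no identified local effects. The failure is also not confined to a few special populations. Adding an arbitrarily small share of the individuals constructed in the proof to any structure gives one in which the data do not determine $\theta$. We do not claim failure at every distribution of the data.

\begin{corollary}\label{c:all}
Under Assumptions \ref{a:model}--\ref{a:reg}, $p(\partial_\bz)m_\psi(0\mid0)$ is identified for every $\psi\in\Psi$ if and only if $p$ is harmonic.
\end{corollary}

We can therefore count the identified operators. For $d=1$, $\cH_T$ is spanned by $\prod_{s<t}(z_s-z_t)$ and its partial derivatives of all orders, and has dimension $T!$ (Steinberg, 1964). So some effects of order $T(T-1)/2$ are identified, and none of higher order. For $d=2$, $\cH_T$ is the space of diagonal harmonics, whose dimension is $(T+1)^{T-1}$ by the theorem of Haiman (2002).

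\section{Moments of Marginal Effects}

Most effects of interest involve only a few of the periods. The next result says how many further periods they require.

\begin{corollary}\label{c:mom}
Suppose that Assumptions \ref{a:model}--\ref{a:reg} hold, $j\ge1$ and $1\le k\le T$.
\begin{enumerate}
\item[(i)] All derivatives of order $j$ of $m_\psi(\cdot\mid0)$ at zero are identified, for all $\psi$ that depend only on $y_1,\dots,y_k$, if and only if $T\ge j+k$.
\item[(ii)] $\gamma_k$ is identified if and only if $T\ge2k$.
\end{enumerate}
\end{corollary}

Neither threshold depends on the number of regressors. For $T\ge2k$, $\gamma_k$ is obtained from Theorem \ref{t:id} with $p=\prod_{t\le k}(z_t-z_{k+t})$ and $\psi=y_1\cdots y_k$. The mean of the individual marginal effect needs two periods, its variance four, and its third moment six. No finite panel identifies all the moments.

To illustrate, take $T=3$ and conditionally i.i.d.\ shocks. Since stayers move only infinitesimally, one might expect the three period methods for linear random coefficients to apply to them. They do not. The polynomial $(z_1-z_2)(z_1+z_2-2z_3)$ is harmonic, and with $\psi=y_1y_3$ it identifies
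\[
E\big[\mu'(0,A)^2-\tfrac12\,\mu(0,A)\,\mu''(0,A)\mid\bX=0\big].
\]
By Corollary \ref{c:mom} the two terms cannot be separated. Curvature is confounded with the variance of the slope, however small the changes in the regressor are.

\section{Quantiles of Differences}

We now return to the question of CFHHN. Let $\psi=y_2-y_1$ and $s_\tau=q_\tau(0\mid0)$. Suppose that $H$ is smooth with $\partial_sH>0$ near $(\pm s_\tau,0,0)$. The effect of interest is
\[
\beta(s)=-\frac{\partial_{z_2}H(s,0\mid0)}{\partial_sH(s,0\mid0)}.
\]
Under the regularity conditions of Hoderlein and Mammen (2007) or CFHHN, it equals $E[\partial_x\phi(0,U_2)\mid Y_2-Y_1=s,\bX=0]$. This is the marginal effect for stayers whose outcome changed by $s$. Let $Q_{t1}(\tau\mid\bx)$ be the $\tau$-quantile of $Y_t-Y_1$ given $\bX=\bx$.

\begin{corollary}\label{c:diff}
Suppose that Assumptions \ref{a:model}--\ref{a:reg} and the above condition on $H$ hold.
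\begin{enumerate}
\item[(i)] $\beta(s_\tau)+\beta(-s_\tau)=\partial_{x_2}Q_{21}(\tau\mid0)+\partial_{x_2}Q_{21}(1-\tau\mid0)$. In particular, taking $\tau=1/2$, $\beta(0)=\partial_{x_2}Q_{21}(1/2\mid0)$.
\item[(ii)] If $T=2$ and $\tau\ne1/2$, then $\beta(s_\tau)$ is not identified.
\item[(iii)] If $T\ge3$, then $\beta(s_\tau)=\partial_{x_2}Q_{21}(\tau\mid0)-\partial_{x_2}Q_{31}(\tau\mid0)$.
\end{enumerate}
\end{corollary}

Thus median regression in first differences is structural for stayers, whatever the dependence between $A$ and $\bX$. With two periods we can condition on the size of the outcome change but not on its sign. Part (iii) carries out a suggestion of CFHHN that a third period could correct the bias, and part (ii) shows that the third period is needed.

\section{Serial Dependence}

In this section we replace Assumption \ref{a:exch} by a weaker condition.

\begin{ass}\label{a:stat}
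$(U_2,\dots,U_T)\mid\bX=\bx\ \overset{d}{=}\ (U_1,\dots,U_{T-1})\mid\bX=\bx$ for all $\bx$.
\end{ass}

Let $\psi$ depend only on $y_1,\dots,y_k$. The data now give $m_\psi$ on consecutive windows:
\begin{equation}\label{e:window}
\begin{split}
M_t(\bx)&=E[\psi(Y_{t+1},\dots,Y_{t+k})\mid\bX=\bx]\\
&=m_\psi(x_{t+1},\dots,x_{t+k}\mid\bx),\qquad t=0,\dots,T-k.
\end{split}
\end{equation}
Differentiate along the geometric regressor path $(1,\rho,\rho^2,\dots)$. Moving the window by one period multiplies the structural part of the derivative by $\rho$ and leaves the bias unchanged, so the two can be separated. A derivative of order $j$ has $2^j$ such parts.

\begin{theorem}\label{t:stat}
Suppose that Assumptions \ref{a:model}, \ref{a:reg} and \ref{a:stat} hold, $j\ge1$ and $1\le k\le T$. If
\[
T\ge\min\{jk+1,\ k+2^j-1\},
\]
then all derivatives of order $j$ of $m_\psi(\cdot\mid0)$ at zero are identified, for all $\psi$ that depend only on $y_1,\dots,y_k$. For each $j$ and all large enough $k$, this conclusion fails when $T<k+2^j-1$.
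\end{theorem}

For long windows, then, $j$ derivatives cost $2^j-1$ additional periods, against $j$ under exchangeability. The next result concerns the single effect $\gamma_k$ of (\ref{e:gamma}).

\begin{theorem}\label{t:quad}
Suppose that Assumptions \ref{a:model}, \ref{a:reg} and \ref{a:stat} hold and $2\le k\le T$.
\begin{enumerate}
\item[(i)] $\gamma_2$ is identified if and only if $T\ge4$, and $\gamma_3$ if and only if $T\ge7$.
\item[(ii)] $\gamma_k$ is identified if $T\ge k^2+1$. It is not identified if
\[
T\le k-1+\Big\lfloor\frac k8\Big\rfloor\Big\lfloor\frac{k}{2\lceil\log_{4/3}k\rceil}\Big\rfloor .
\]
In particular, for large $k$ it is not identified if $T\le k^2/(56\log k)$.
\end{enumerate}
\end{theorem}

Four periods therefore identify the first autocovariance of the marginal effect under any stationary serial dependence. The cost of giving up exchangeability first appears at the third moment. We have not closed the logarithmic gap in (ii), and we do not have an analog of Theorem \ref{t:main} for stationary disturbances.

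\section{Time Effects and Estimation}

Suppose that $Y_t=\mu_t(X_t)+\sigma_t(X_t)\phi(X_t,U_t)$ with $\sigma_t>0$. CFHHN show that the stayers' means and variances identify $\sigma_t/\sigma_1$ and $\mu_t-\mu_1\sigma_t/\sigma_1$. The adjusted outcomes $\mu_1(X_t)+\sigma_1(X_t)\phi(X_t,U_t)$ are then observable. They satisfy Assumption \ref{a:model}, so our results apply to them whenever they satisfy Assumption \ref{a:reg}.

Harmonic effects can be estimated without fitting a local polynomial. Let $p$ be harmonic and homogeneous of degree $j$, and let $\theta=p(\partial_\bz)m_\psi(0\mid0)$. Given an i.i.d.\ sample of size $n$ and a bandwidth $b$, set $w_i=\exp(-\|\bX_i\|^2/2b^2)$ and
\[
\hat\theta=\frac{\sum_iw_i\,\frac1{T!}\sum_\pi p(\pi\bX_i)\,\psi(\pi\bY_i)}{b^{2j}\sum_iw_i}.
\]
For $T=2$, $p=z_2-z_1$ and $\psi=y_2$ this is $\sum_iw_i\Delta X_i\Delta Y_i/(2b^2\sum_iw_i)$, a local first difference estimator.

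\begin{proposition}\label{p:est}
Suppose that Assumptions \ref{a:model}--\ref{a:reg} hold and $E[\psi(\tilde\bY)^2]<\infty$. If $b\to0$ and $nb^{Td+2j}\to\infty$, then $\hat\theta-\theta=O_p\big(b^2+(nb^{Td+2j})^{-1/2}\big)$.
\end{proposition}

The rate is slow when $Td$ is large, because stayers are then rare.

\appendix

\section{Proof of Theorem \ref{t:id}}

\begin{lemma}\label{l:harm}
If $F(\bz,\bx)$ is smooth near the origin and symmetric in $\bx$, and $p$ is harmonic, then $p(\partial_\bx)[F(\bx,\bx)]\big|_{\bx=0}=p(\partial_\bz)F(0,0)$.
\end{lemma}

\begin{proof}
We may replace $F$ by its Taylor polynomial of degree $\deg p$, which is also symmetric in $\bx$. Then $F(\bz,\bx)-F(\bz,0)=\sum_\nu\bz^\nu g_\nu(\bx)$, where each $g_\nu$ is symmetric and vanishes at zero. Hence $F(\bx,\bx)-F(\bx,0)$ lies in $J$ and is orthogonal to $p$.
\end{proof}

The first claim is Lemma \ref{l:harm} applied to $\tilde m_\psi$ in (\ref{e:shuffle}). For the second, form $\tilde H(s,\bz\mid\bx)$ from $H$ by the weighted average in (\ref{e:shuffle}). By the implicit function theorem, $\tilde H=\tau$ has a unique solution $s=\tilde q_\tau(\bz\mid\bx)$ near the origin, and it is smooth. It is symmetric in $\bx$ because $\tilde H$ is. Moreover $\tilde q_\tau(\bz\mid0)=q_\tau(\bz\mid0)$ and $\tilde q_\tau(\bx\mid\bx)=\tilde Q_\tau(\bx)$. Apply Lemma \ref{l:harm} again. \qed

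\section{A Family of Structural Functions}\label{s:family}

All the counterexamples use the following construction. Take a polynomial $h(z_1,\dots,z_k;\bx)$ and smooth, compactly supported functions $e_1,\dots,e_k$ on $\R$ with $\int e_s\varphi=0$. Let $\kappa:\R^d\to\R^d$ be smooth, compactly supported, and equal to the identity near zero. Put
\[
G(\bz,\by;\bx)=h\big(\kappa(z_1),\dots,\kappa(z_k);\kappa(x_1),\dots,\kappa(x_T)\big)\prod_{s=1}^ke_s(y_s).
\]
Let $W_1,\dots,W_R$ list the functions $\kappa(z)^\alpha e_s(y)$ for $0\le|\alpha|\le\deg h$ and $s\le k$. Expanding $h$ in monomials gives
\[
G(\bz,\by;\bx)=\sum_{r\in\{1,\dots,R\}^k}B_r(\bx)\prod_{s=1}^kW_{r_s}(z_s,y_s),
\]
with bounded smooth coefficients $B_r$.

Let $c_1,\dots,c_R$ be polynomials on $[0,1]$, small enough that
\[
w(z,a,y)=\sum_{u=1}^Rc_u(a)W_u(z,y)
\]
satisfies $|w|\le1/2$. Then $\varphi(y)\{1+w(z,a,y)\}$ is a positive density in $y$. Let $F_{z,a}$ be its distribution function, and define
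\[
\phi(z,a,v)=F_{z,a}^{-1}(\Phi(v)),
\]
where $\Phi$ is the standard normal distribution function. If $V$ is standard normal, $\phi(z,a,V)$ has density $\varphi(1+w)$. The function $\phi$ is smooth and strictly increasing in $v$. It equals $v$ for large $|v|$ and does not depend on $z$ for large $\|z\|$. So its first derivatives are bounded and $\partial_v\phi$ is bounded away from zero, as CFHHN require.

Below, $\bX$ has any fixed smooth positive density. The density of $\bY(\bz)$ given $\bX=\bx$ will be $\prod_t\varphi(y_t)$ times a finite sum of products of a smooth function of $(\bz,\bx)$ and a bounded smooth function of $\by$. Assumption \ref{a:reg} then holds.

\section{Proof of Theorem \ref{t:main}}

\emph{Step 1: decomposition.} For $\Xi=\sum_lp_l(\bz)\psi_l(\by)$ write $\theta[\Xi]$ for the effect (\ref{e:effect}). It is linear in $\Xi$. By Assumption \ref{a:reg} it does not change if the $\psi_l$ are changed on null sets. By Assumption \ref{a:exch}, $m_{\psi\circ\pi}(\bz\mid0)=m_\psi(\pi\bz\mid0)$, so it does not change if $\bz$ and $\by$ are permuted together. Hence $\theta=\theta[\Theta]$.

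Expand $I=\sum_S\prod_{t\in S}(I-E_t)\prod_{t\notin S}E_t$ over subsets $S$ of the periods. The term of $\Theta$ indexed by $S$ does not depend on $y_t$ for $t\notin S$. Derivatives in those $z_t$ contribute nothing, so we may set those $z_t$ to zero. Sets of equal size contribute equally, by the symmetry of $\Theta$. Therefore, in every structure,
\begin{equation}\label{e:decomp}
\theta=\sum_{k=0}^T\theta[\Theta_k].
\end{equation}
Here $\Theta_0$ is a constant. Each $\Theta_k$ is unchanged by joint permutations of its arguments, and it is \emph{centered}: $E_t\Theta_k=0$ for $t\le k$.

\emph{Step 2: (c) implies (b), and (b) implies (a).} Under (c), expansion in a basis of $\cH_{T,k}$ gives $\Theta_k=\sum_lp_l(z_1,\dots,z_k,0,\dots,0)\psi_l(y_1,\dots,y_k)$ almost everywhere, with finitely many harmonic $p_l$ and $\psi_l\in\Psi$. Since $m_{\psi_l}$ does not depend on $z_{k+1},\dots,z_T$, we have $\theta[\Theta_k]=\sum_lp_l(\partial_\bz)m_{\psi_l}(0\mid0)$. Constants are harmonic, so (\ref{e:decomp}) gives (b). Theorem \ref{t:id} then gives (a).

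\emph{Step 3: a direction of failure.} Suppose that (c) fails for some $k$. Then there is a polynomial $q(z_1,\dots,z_k)$, orthogonal to $\cH_{T,k}$, such that $\by\mapsto\langle\Theta_k(\cdot,\by),q\rangle$ is not zero almost everywhere. As a polynomial in $\bz$, $q$ is orthogonal to $\cH_T$, so $q\in J$.

The function $\langle\Theta_k,q\rangle$ is centered, and is square integrable under the normal distribution. Smooth compactly supported functions with mean zero are dense among the mean zero functions in $L^2(\varphi)$. Their $k$-fold products thus span a dense subspace of the centered functions. So we can choose $e_1,\dots,e_k$ as in Appendix \ref{s:family} with
\begin{equation}\label{e:nonzero}
\int\langle\Theta_k(\cdot,\by),q\rangle\prod_{s=1}^ke_s(y_s)\varphi(y_s)\,d\by\ne0.
\end{equation}

\emph{Step 4: a polynomial that the data cannot detect.} Write $q=\sum_\alpha a_\alpha P_\alpha$. Averaging over the permutations of $z_{k+1},\dots,z_T$ fixes $q$ and every $P_\alpha$, so we may take the $a_\alpha$ symmetric in those variables. By Weyl's theorem each $a_\alpha$ is then a polynomial in $z_1,\dots,z_k$ and the sums $\sum_{t>k}z_t^\nu=P_\nu(\bz)-\sum_{t\le k}z_t^\nu$. Consequently
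\[
q(z_1,\dots,z_k)=\Gamma(z_1,\dots,z_k;\bz),
\]
for a polynomial $\Gamma(z_1,\dots,z_k;\bx)$ that is symmetric in $\bx$ and vanishes at $\bx=0$. Put $h=q-\Gamma$. Then $h$ is symmetric in $\bx$ and $h(\cdot\,;0)=q$. Evaluating the last display at $\bz=\pi\bx$ shows that
\begin{equation}\label{e:vanish}
h(x_{t_1},\dots,x_{t_k};\bx)=0\quad\text{for all distinct }t_1,\dots,t_k.
\end{equation}

\emph{Step 5: observationally equivalent structures.} Use Appendix \ref{s:family} with this $h$, these $e_s$, and $c_u(a)=\epsilon a^{(T+1)^{u-1}}$ for a small $\epsilon>0$. Let $\bar G$ be the average of $G$ over joint permutations of the pairs $(z_s,y_s)$. Its coefficients $\bar B_r(\bx)$ are symmetric in $(r_1,\dots,r_k)$ and in $\bx$.

Consider the products $c_{r_1}\cdots c_{r_n}$ with $0\le n\le T$. By uniqueness of expansions in base $T+1$, different multisets of indices give different powers of $a$. These products are thus linearly independent. So there is $\delta(a,\bx)$, polynomial in $a$ and linear in the $\bar B_r(\bx)$, with
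\[
\int_0^1c_{r_1}(a)\cdots c_{r_n}(a)\,\delta(a,\bx)\,da=1(n=k)\,\bar B_r(\bx),\qquad 0\le n\le T.
\]
For small $|\eta|$, let $A$ have density $1+\eta\delta(a,\bx)$ on $[0,1]$ given $\bX=\bx$. Let the $V_t$ be i.i.d.\ standard normal and independent of $(A,\bX)$. This structure has all the properties listed in the theorem.

The density of $\bY(\bz)$ given $\bX=\bx$ is
\[
\prod_t\varphi(y_t)\int_0^1\prod_t\{1+w(z_t,a,y_t)\}\,\{1+\eta\delta(a,\bx)\}\,da .
\]
Expanding the product, the part that depends on $\eta$ is
\[
\eta\prod_t\varphi(y_t)\sum_{|S|=k}\bar G(z_S,y_S;\bx).
\]
By (\ref{e:vanish}), applied to $(\kappa(x_1),\dots,\kappa(x_T))$, this is zero at $\bz=\bx$ for every $\bx$. Hence the distribution of $(\bY,\bX)$ does not depend on $\eta$.

Both $\Theta_n$ and $\bar G$ are centered. So the term indexed by $S$ contributes to $\theta[\Theta_n]$ only if $S=\{1,\dots,n\}$. Now use (\ref{e:decomp}), the symmetry of $\Theta_k$, and the fact that $\kappa$ is the identity near zero. We find that $\theta$ is affine in $\eta$, with slope equal to the integral in (\ref{e:nonzero}). Thus (a) fails. \qed

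\section{Proofs of Corollaries \ref{c:all}--\ref{c:diff}}

\emph{Corollary \ref{c:all}.} Sufficiency is Theorem \ref{t:id}. For necessity let $\psi$ be the product of the orthonormal Hermite polynomials of degrees $1,\dots,T$ in $y_1,\dots,y_T$. The functions $\psi(\pi\by)$ are centered and orthonormal, so $\Theta_T=\Theta$ and $\int\Theta\,\psi\prod_t\varphi(y_t)\,d\by=p/T!$. If (c) holds, this integral lies in $\cH_T$. \qed

\medskip
\emph{Corollary \ref{c:mom}.} Take $\xi\in\R^d$, distinct periods $t_0,\dots,t_n$, and a primitive $(n+1)$th root of unity $\omega$. The polynomial $(\sum_{s=0}^n\omega^s\xi'z_{t_s})^n$ is annihilated by every $P_\alpha(\partial)$. This is clear for $|\alpha|>n$, and for $1\le|\alpha|\le n$ the result is a multiple of $\sum_s\omega^{s|\alpha|}=0$. A product of such polynomials in disjoint sets of periods is also annihilated, since $P_\alpha(\partial)$ is a sum over periods.

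Let $n_1+\dots+n_k=j\le T-k$. For each $t\le k$ use the polynomial with $t_0=t$, $n=n_t$, and its own $n_t$ periods from $\{k+1,\dots,T\}$. The real part of the product is harmonic. It reduces to $\prod_{t\le k}(\xi_t'z_t)^{n_t}$ when the later variables are zero. These products span the forms of degree $j$ in $z_1,\dots,z_k$. Theorem \ref{t:id} gives sufficiency in (i), and hence in (ii).

For necessity let $g_j$ be the sum of all monomials of degree $j$ in the scalars $z_1,\dots,z_k$. As power series in $u$,
\[
\sum_jg_ju^j=\prod_{t>k}(1-z_tu)\cdot\prod_{t\le T}(1-z_tu)^{-1}.
\]
The second factor equals $1$ modulo $J$, and the first has degree $T-k$ in $u$. So for $j>T-k$ we have $g_j\in J$, and $g_j$ is orthogonal to $\cH_{T,k}$. If $\psi=y_1\cdots y_k$ and $p$ is symmetric in $z_1,\dots,z_k$, then $\Theta_k=p\psi$. Condition (c) therefore fails whenever $\langle p,g_j\rangle\ne0$. For (i) take $p=g_j$. For (ii) take $j=k$ and $p=z_1\cdots z_k$, for which $\langle p,g_k\rangle=1$. \qed

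\medskip
\emph{Corollary \ref{c:diff}.} We have $Q_{21}(\tau\mid\bx)=q_\tau(x_1,x_2\mid\bx)$. By the implicit function theorem,
\[
\partial_{x_2}Q_{21}(\tau\mid0)=\beta(s_\tau)+\partial_{x_2}q_\tau(0\mid\bx)\big|_{\bx=0}.
\]
Exchangeability makes $\phi(0,U_2)-\phi(0,U_1)$ symmetrically distributed given $\bX=\bx$. So $q_{1-\tau}(0\mid\bx)=-q_\tau(0\mid\bx)$, which gives (i). It also gives $Q_{31}(\tau\mid\bx)=q_\tau(x_1,x_3\mid\bx)$. Hence $\partial_{x_2}Q_{31}(\tau\mid0)$ equals the last term of the display, which gives (iii).

For (ii), the denominator of $\beta(s)$ is the density of $Y_2-Y_1$ among stayers, which is identified. The numerator is, up to sign, the local effect with $p=z_2$ and $\psi=1(y_2-y_1\le s)$. Take $s=\sqrt2\,\Phi^{-1}(\tau)\ne0$ and $q=z_1+z_2\in J$. Almost everywhere,
\[
\langle\Theta_2,q\rangle=\tfrac12\operatorname{sign}(s)\,(I-E_1)(I-E_2)\,1(|y_2-y_1|\le|s|).
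\]
This is not zero, because the indicator is not almost everywhere a sum of a function of $y_1$ and a function of $y_2$. Choose $e_1,e_2$ so that (\ref{e:nonzero}) holds, and use the structures of Step 5. The integral in (\ref{e:nonzero}) is continuous in $s$ and does not involve $\epsilon$. As $\epsilon\to0$ the stayers' outcomes become independent standard normals, so $s_\tau\to\sqrt2\,\Phi^{-1}(\tau)$. For small $\epsilon$, then, $\beta(s_\tau)$ varies with $\eta$ while the distribution of the data does not. \qed

\section{Proof of Theorem \ref{t:stat}}

Write $[j]=\{1,\dots,j\}$, and $\rho_S=\prod_{a\in S}\rho_a$ for $S\subseteq[j]$. For $\rho\in\mathbb C$ and $\xi\in\R^d$ let
\[
L(\rho,\xi)=\sum_{s=1}^k\rho^{s-1}\xi'\partial_{z_s},\qquad D(\rho,\xi)=\sum_{s=1}^T\rho^{s-1}\xi'\partial_{x_s}.
\]

\begin{lemma}\label{l:geo}
Suppose that the numbers $\rho_S$, $S\subseteq[j]$, take at most $T-k+1$ distinct values, and that $\rho_S\ne\rho_{[j]}$ for $S\ne[j]$. Then $\prod_{a=1}^jL(\rho_a,\xi_a)\,m_\psi(0\mid0)$ is identified.
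\end{lemma}

\begin{proof}
By (\ref{e:window}) and the chain rule, for $t=0,\dots,T-k$,
\[
\prod_aD(\rho_a,\xi_a)M_t(0)=\sum_S\rho_S^t\prod_{a\in S}L(\rho_a,\xi_a)\prod_{a\notin S}D(\rho_a,\xi_a)\,m_\psi(0\mid0).
\]
The left side is identified. Grouping equal values of $\rho_S$ gives a Vandermonde system of full column rank, in which the term $S=[j]$ stands alone.
\end{proof}

Let each $\rho_a$ be twice a $k$th root of unity. Then $|\rho_S|=2^{|S|}$, so $\rho_S\ne\rho_{[j]}$ for $S\ne[j]$. There are at most $k$ values of $\rho_S$ for each size $1,\dots,j-1$, hence at most $\min\{(j-1)k+2,\,2^j\}$ values in all. Lemma \ref{l:geo} thus applies under the stated bound on $T$. The operators $L(\rho,\xi)$ with these $k$ values of $\rho$ span all first order operators in $z_1,\dots,z_k$. Their $j$-fold products span those of order $j$. This proves the first claim.

The second claim uses two more lemmas. Say that a polynomial $h(z_1,\dots,z_k;\bx)$ \emph{vanishes on $N$ windows} if it involves only $x_1,\dots,x_{k+N-1}$ and
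\[
h(x_{t+1},\dots,x_{t+k};\bx)=0,\qquad t=0,\dots,N-1.
\]

\begin{lemma}\label{l:real}
Suppose that $h$ vanishes on $N$ windows and that $\langle p,h(\cdot\,;0)\rangle\ne0$. Let $\psi=y_1\cdots y_k$ and $k\le T\le k+N-1$. Then $p(\partial_\bz)m_\psi(0\mid0)$ is not identified under Assumptions \ref{a:model}, \ref{a:reg} and \ref{a:stat}.
\end{lemma}

\begin{proof}
Setting $x_t=0$ for $t>T$ reduces the claim to the case $T=k+N-1$. Use Appendix \ref{s:family} with $e_1=\dots=e_k=e$, where $\int ye(y)\varphi(y)\,dy=1$. Take $c_u=\epsilon\ell_u$, where $\ell_1,\dots,\ell_R$ are orthonormal polynomials on $[0,1]$ with mean zero. Let $U_t=(A_t,V_t)$, with the $V_t$ i.i.d.\ standard normal and independent of everything else. For small $|\eta|$, give $(A_1,\dots,A_T)$ the conditional density
\[
1+\eta\epsilon^{-k}\sum_{t=0}^{T-k}\sum_rB_r(\bx)\prod_{s=1}^k\ell_{r_s}(a_{t+s})
\]
on $[0,1]^T$. Integrating out $a_T$ deletes the term $t=T-k$, and integrating out $a_1$ deletes the term $t=0$. The two results agree up to a shift, so Assumption \ref{a:stat} holds.

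Since $\int(1+w)\,da=1$ and $\int(1+w)\ell_u\,da=\epsilon W_u$, the density of $\bY(\bz)$ given $\bX=\bx$ is
\[
\prod_t\varphi(y_t)\Big\{1+\eta\sum_{t=0}^{T-k}G(z_{t+1},\dots,z_{t+k},y_{t+1},\dots,y_{t+k};\bx)\Big\}.
\]
At $\bz=\bx$ it does not depend on $\eta$. Only the term $t=0$ contributes to $m_\psi$, so $m_\psi=\eta h$ near the origin. The effect equals $\eta\langle p,h(\cdot\,;0)\rangle$.
\end{proof}

\begin{lemma}\label{l:rel}
Let $g_S(\rho_1,\dots,\rho_j)$, $S\subseteq[j]$, be real polynomials with $g_{[j]}\ne0$ and
\begin{equation}\label{e:rel}
\sum_S\rho_S^t\,g_S=0,\qquad t=0,\dots,N-1.
\end{equation}
Suppose that the degree of $g_S$ in $\rho_a$ is at most $K$ if $a\in S$, and at most $K+N-1$ if $a\notin S$. If $2K+j\le k$, there is a polynomial $h$ that vanishes on $N$ windows and such that $h(\cdot\,;0)$ has a nonzero coefficient on some product of $j$ distinct $z_s$.
\end{lemma}

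\begin{proof}
Put
\[
h_S=g_S\,g_{[j]}\prod_{a<a'}(\rho_a+\rho_{a'})=\sum_\nu h_{S,\nu}\,\rho^\nu.
\]
The $h_S$ also satisfy (\ref{e:rel}). Their degree in $\rho_a$ is at most $k-1$ if $a\in S$, and at most $k+N-2$ otherwise. So we can define
\[
h(\bz;\bx)=\sum_S\sum_\nu h_{S,\nu}\prod_{a\in S}z_{\nu_a+1}\prod_{a\notin S}x_{\nu_a+1}.
\]
Substituting $z_s=x_{s+t}$ gives the image of $\sum_S\rho_S^th_S$ under the linear map $\rho^\nu\mapsto\prod_ax_{\nu_a+1}$. Hence $h$ vanishes on $N$ windows.

Only $S=[j]$ contributes to $h(\cdot\,;0)$. If $\nu$ has distinct entries, the coefficient of $\prod_az_{\nu_a+1}$ is the coefficient of $\rho^\nu$ in
\[
\sum_\pi h_{[j]}(\pi\rho)=\prod_{a<a'}(\rho_a+\rho_{a'})\sum_\pi g_{[j]}(\pi\rho)^2,
\]
where $\pi$ runs over the permutations of $[j]$. The sum of squares is nonzero and symmetric, so its lexicographically leading exponent is weakly decreasing. The other factor has leading exponent $(j-1,\dots,1,0)$. The leading exponent of the product is thus strictly decreasing, and we take it as $\nu$.
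\end{proof}

Now take $N=2^j-1$. Let the $g_S$ be the signed maximal minors of the $N\times2^j$ matrix $(\rho_S^t)$. They satisfy (\ref{e:rel}). They are nonzero, being Vandermonde determinants in distinct monomials, and their degrees depend only on $j$. For large $k$, Lemmas \ref{l:rel} and \ref{l:real} give a derivative of order $j$ that is not identified for $T\le k+2^j-2$. \qed

\section{Proof of Theorem \ref{t:quad}}

\emph{Part (i).} Write $\partial_s=\partial_{z_s}$, and $L_\rho=\sum_{s\le k}\rho^{s-1}\partial_s$. If a polynomial in $\rho$ with operator coefficients gives an identified effect for all $\rho>1$, then so does each coefficient.

For $k=2$ and $T\ge4$, Lemma \ref{l:geo} applies to $L_\rho^2$, whose coefficient of $\rho$ is $2\partial_1\partial_2$. For $T\le3$, Corollary \ref{c:mom} gives non-identification, since exchangeable structures are stationary.

For $k=3$ and $T\ge7$, Lemma \ref{l:geo} applies to $L_\rho^3$ and to $L_\rho^2L_{\rho^2}$. The coefficients of $\rho$ and $\rho^2$ in the first are multiples of $\partial_1^2\partial_2$ and $\partial_1\partial_2^2+\partial_1^2\partial_3$. The coefficients of $\rho^2$ and $\rho^3$ in the second are
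\[
\partial_1^2\partial_2+\partial_1\partial_2^2+2\partial_1^2\partial_3
\quad\text{and}\quad
2\partial_1\partial_2^2+2\partial_1\partial_2\partial_3 .
\]
The span of these four operators contains $\partial_1\partial_2\partial_3$. For $T\le6$ apply Lemma \ref{l:real} with $p=z_1z_2z_3$ and
\[
h=\big[(z_1-x_3)(z_3-x_3)-(z_2-x_2)(z_2-x_4)\big](z_2-x_5).
\]
The bracket vanishes on the first three windows and the last factor on the fourth. Also $h(\cdot\,;0)=z_1z_2z_3-z_2^3$.

\emph{Part (ii).} Identification is Theorem \ref{t:stat} with $j=k$. For the lower bound put
\[
n=\lfloor k/8\rfloor,\qquad i=\lceil\log_{4/3}k\rceil,\qquad m=\lfloor k/(2i)\rfloor.
\]
We may assume $m,n\ge1$, since otherwise the claim is vacuous.

We first solve (\ref{e:rel}) in $i$ variables for $t=0,\dots,n-1$, by counting coefficients as in Siegel's lemma. We seek polynomials $g_S$, $S\subseteq[i]$, of degree less than $2n$ in each variable. There are $2^i(2n)^i=(4n)^i$ unknown coefficients. Each of the $n$ identities has degree less than $3n$ in each variable, so there are at most $n(3n)^i$ linear equations. Since $(4/3)^i\ge k>n$, there is a nonzero solution.

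We need $g_{[i]}\ne0$. Fix $a$, let $\rho'$ be $\rho$ with $\rho_a$ replaced by $1/\rho_a$, and set
\[
g'_S(\rho)=\rho_a^{2n-1}g_{S\triangle\{a\}}(\rho'),
\]
where $\triangle$ is the symmetric difference. Because $\rho_{S\triangle\{a\}}=\rho_a\rho'_S$, the $g'_S$ form another solution with the same degree bounds. Repeating this operation moves any nonzero component to $[i]$.

Next take $j=mi$ variables, in blocks $\rho^{(0)},\dots,\rho^{(m-1)}$ of size $i$. A subset $S\subseteq[j]$ is a list $(S_0,\dots,S_{m-1})$ of subsets of $[i]$. Define
\[
g^*_S=\prod_{l=0}^{m-1}g_{S_l}(\rho^{(l)})\,\big(\rho^{(l)}_{[i]\setminus S_l}\big)^{ln}.
\]
The sum $\sum_S\rho_S^tg_S^*$ factors over the blocks. If $t=ln+t'$ with $0\le t'<n$, the factor for block $l$ is
\[
\big(\rho^{(l)}_{[i]}\big)^{ln}\sum_{S_l}\big(\rho^{(l)}_{S_l}\big)^{t'}g_{S_l}(\rho^{(l)})=0.
\]
So the $g_S^*$ satisfy (\ref{e:rel}) with $N=mn$, and $g^*_{[j]}\ne0$. The degree bounds of Lemma \ref{l:rel} hold with $K=2n-1$, and $2K+j\le4n+mi\le k$.

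Lemma \ref{l:rel} gives a polynomial $h$ that vanishes on $mn$ windows, such that $h(\cdot\,;0)$ contains a product of $j$ distinct $z_s$. Multiply $h$ by the other $k-j$ variables $z_s$. The result still vanishes on $mn$ windows, and at $\bx=0$ it has a nonzero coefficient on $z_1\cdots z_k$. By Lemma \ref{l:real}, $\gamma_k$ is not identified for $T\le k-1+mn$. Finally, $mn\sim k^2\log(4/3)/(16\log k)$ and $16/\log(4/3)<56$. \qed

\section{Proof of Proposition \ref{p:est}}

Let $Z$ be standard normal in $\R^{Td}$. A harmonic $p$ satisfies Laplace's equation, so $E[p(Z+u)]=p(u)$ by the mean value property. Hence $E[p(Z)e^{u'Z}]=p(u)E[e^{u'Z}]$. Comparing coefficients in $u$ gives the classical identity
\[
E[p(Z)g(Z)]=E[(p(\partial)g)(Z)]\quad\text{for every polynomial }g.
\]

Rescale the $w_i$ to be the $N(0,b^2I)$ density at $\bX_i$. Let $\tilde f$ be the density of $\tilde\bX$, and put $F=\tilde f\tilde M_\psi$. The numerator of $\hat\theta$, divided by $nb^{2j}$, has mean $b^{-j}E[p(Z)F(bZ)]$. The region outside a fixed neighborhood of zero contributes an exponentially small amount. Replacing $F$ by its Taylor polynomial of degree $j+1$ changes the mean by $O(b^2)$. The operator $p(\partial)$ maps that polynomial to an affine function, so by the identity the mean is $p(\partial)F(0)+O(b^2)$. Lemma \ref{l:harm}, applied to $\tilde f(\bx)\tilde m_\psi(\bz\mid\bx)$, gives $p(\partial)F(0)=f(0)\theta$.

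The variance is $O(1/(nb^{Td+2j}))$, because $\tilde f\tilde M_{\psi^2}$ is integrable and is bounded near zero. Finally, $n^{-1}\sum_iw_i=f(0)+O_p(b^2+(nb^{Td})^{-1/2})$. Taking the ratio gives the result. \qed

\end{document}
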